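\documentclass{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newenvironment{proof}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}
    {\hfill\qed\vspace{1ex}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Kalman-Type Theorem for Scale-Free Consensus of Single-Input Agents over Digraphs, and Its Failure under Unequal Saturation Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical linear agents with a common constant input delay, coupled over a fixed digraph by a stable linear protocol that uses only relative outputs. The protocol is called scale-free if, without saturation, it achieves consensus on every digraph with a directed spanning tree and in-degrees below a given bound. For single-input agents, we prove that every scale-free protocol achieves global consensus on all these digraphs under input saturation of any common level. The same holds for every common nondecreasing nonlinearity that has slope at most one and vanishes only at zero. Thus the Kalman conjecture, which is false for a single loop, is true for this family of networks. Saturated consensus is retained under event-triggered state broadcasts with arbitrary positive continuous thresholds that tend to zero. We then show that the equality of the levels is essential. If a single-input agent has a nonzero imaginary eigenvalue, then for every scale-free protocol, lowering the level of one agent by any amount creates a periodic solution without consensus on some digraph of the family. For a finite degree bound, a protocol that tolerates arbitrary levels exists for a single-input agent exactly when the agent is stabilizable and detectable and has no eigenvalue in the closed right half-plane except possibly a simple one at zero.
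\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}\label{sec:intro}

Consensus protocols are usually designed by linear theory. For single integrators, feeding back the weighted differences to the neighbors gives consensus on every digraph with a directed spanning tree \citep{olfati2004,ren2007}. Many other linear agents also admit one linear protocol that works on all such digraphs, possibly subject to a bound on the in-degrees \citep{tian2008,tuna2009,liu2024}. Such protocols are called scale-free. They need neither the size nor the spectrum of the network.

Actuators saturate, however, and a linear guarantee is then only local. For single integrators, \citet{li2011} and \citet{yi2017} show that the standard protocol still achieves global consensus on every digraph with a spanning tree. Much less is known for other agents. For neutrally stable agents, particular linear protocols have been shown to work on undirected or detailed balanced graphs \citep{meng2013,yang2014a,liu2018}. On general digraphs, the global results known to us for these agents use protocols that are built for saturation and exchange additional controller variables \citep{liu2019,liu2020,lv2021}. Periodic solutions caused by saturation are exhibited by \citet{yang2014b} for discrete-time networks with suitably chosen gains.

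A second constraint is communication. Event-triggered schemes let an agent transmit only when the error in its last message reaches a threshold \citep{seyboth2013,garcia2015}. \citet{yi2017} combine such a scheme with saturation for single integrators over digraphs. They list more general agents and delays as future work. They also remark that their analysis extends to different saturation levels; see \citet{xu2026} for other nonidentical actuation maps acting on single integrators.

This leads to two questions. Does a scale-free protocol always survive saturation, as it does for single integrators? And is it immaterial whether the levels are equal? The first question is a network version of the conjecture of \citet{kalman1957}. The conjecture says that a feedback loop which is stable for every constant gain in an interval is globally stable for every nonlinearity with slopes in that interval. It is false \citep{barabanov1988,bernat1996}. Since one leader and one follower form such a loop, linear stability on a single digraph, even for all gains, is not enough.

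In this paper, we answer both questions for single-input agents and stable linear protocols of arbitrary order, with a common constant input delay. There are three contributions.

(1) Every scale-free protocol achieves global consensus under every common saturation, and under a whole class of common slope-restricted nonlinearities (Theorem~\ref{thm:kalman}). The protocol needs no redesign and no reduction of its gain. For several inputs this statement is false, but a positive real condition remains sufficient (Theorem~\ref{thm:tree}).

(2) Under the same condition and a common saturation level, the event-triggered law of \citet{yi2017} extends to these agents with any positive continuous thresholds that tend to zero. Polynomial thresholds with a common exponent give a positive minimum inter-event time (Theorem~\ref{thm:event}).

(3) For single-input agents with an oscillatory mode, one slightly weaker actuator defeats every scale-free protocol on some digraph (Theorem~\ref{thm:mismatch}). For a finite degree bound, this determines the single-input agents for which arbitrary levels can be tolerated (Corollary~\ref{cor:class}). On a fixed strongly connected digraph, a mismatch causes at most a bounded error, and a small mismatch causes none (Theorem~\ref{thm:fixed}).

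Two ingredients of (1) are classical. One is the frequency-domain restriction that the Laplacian spectrum imposes on a linear protocol \citep{fax2004,tian2008,tegling2023,liu2024}. The other is that doubly hyperdominant matrices are multipliers for a repeated monotone nonlinearity \citep{willems1968,damato2001}. Our observation is that the Laplacian, weighted by its left null vector, serves as such a multiplier for its own network, and that it supplies exactly the margin which long directed rings demand of the linear loop. To our knowledge, the equivalence in (1) and the impossibility result in (3) are new.

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:main} and~\ref{sec:event} treat equal levels under continuous and event-triggered communication, and Section~\ref{sec:unequal} treats unequal levels. Section~\ref{sec:examples} gives examples and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

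\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_1$ is the sum of the absolute values of the components. The imaginary unit is $\jmath$, and $M^*$ is the conjugate transpose of $M$. A symbol without its agent index denotes the stacked vector. Scalar functions act on vectors componentwise. We write $L^2$ for the square integrable functions on $[0,\infty)$. The letter $c$ denotes a positive constant, independent of time, that may change from line to line.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Algebraic Graph Theory}

A digraph on the agents $1,\dots,n$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ listens to agent $j$. The in-degree of agent $i$ is $\deg_i=\sum_ja_{ij}$. The Laplacian $L$ has the entries $L_{ii}=\deg_i$ and $L_{ij}=-a_{ij}$ for $i\ne j$. A root is an agent from which all others are reached along directed paths, and the digraph has a spanning tree if it has a root. We write $\mathcal R$ for the set of roots and $\mathcal F$ for the other agents, the followers.

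\begin{definition}
For $d\in(0,\infty]$, the class $\mathbb G_d$ consists of all digraphs, of any size, that have a spanning tree and satisfy $\deg_i<d$ for all $i$. We put $\gamma=1/(2d)$, so that $\gamma=0$ for $d=\infty$. For a digraph in $\mathbb G_d$ we put $\theta=1-\max_i\deg_i/d>0$.
\end{definition}

The next facts are standard \citep{berman1994}. The last one holds because the follower block of $L$ is a nonsingular M-matrix.

\begin{lemma}\label{lem:graph}
Suppose that the digraph has a spanning tree. The roots form a strongly connected digraph and listen to no follower. The kernel of $L$ consists of the constant vectors. There is a vector $\xi\ge0$, positive exactly on $\mathcal R$, with $\xi^\top L=0$ and $\sum_i\xi_i=1$. There are numbers $\pi_i>0$, $i\in\mathcal F$, with $\sum_{i\in\mathcal F}\pi_iL_{ij}=1$ for every $j\in\mathcal F$.
\end{lemma}

\subsection{Multi-Agent Systems with Input Saturation}

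The agents are
\begin{align}\label{agent}
\dot x_i(t)=Ax_i(t)+B\varphi_i(u_i(t-\tau)),\qquad y_i=Cx_i,
\end{align}
with $u_i\in\mathbb R^m$ and a delay $\tau\ge0$. The actuator map $\varphi_i$ belongs to the class $\mathcal N$ of functions $\varphi:\mathbb R\to\mathbb R$ that vanish at zero and nowhere else and satisfy
\begin{align*}
0\le\varphi(a)-\varphi(b)\le a-b\quad\text{for }a\ge b.
\end{align*}
The main example is $\sat_h(a)=\max\{-h,\min\{a,h\}\}$, the saturation with level $h\in(0,\infty]$. The level $h=\infty$ gives the linear system.

Throughout, a \emph{protocol} is a system
\begin{align}\label{protocol}
\begin{aligned}
\dot\chi_i&=A_c\chi_i+B_c\zeta_i,\qquad u_i=C_c\chi_i+D_c\zeta_i,\\
\zeta_i&=-\sum_{j}L_{ij}y_j+\varepsilon_i,
\end{aligned}
\end{align}
which is the same for all agents and has a Hurwitz matrix $A_c$. Static protocols, in which $\chi_i$ is absent, are included. The measurement error $\varepsilon$ is measurable and locally bounded. It is zero unless we say otherwise.

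\begin{definition}
Global consensus is achieved if $x_i(t)-x_j(t)\to0$ for all $i,j$, all $x(0)$ and $\chi(0)$, and all bounded measurable input histories on $[-\tau,0)$. A protocol is \emph{scale-free} on $\mathbb G_d$ if, with $\varphi_i(a)=a$ for all $i$, it achieves global consensus on every digraph in $\mathbb G_d$.
\end{definition}

The series connection of one agent and its protocol has the matrices
\begin{align*}
\mathcal A=\begin{bmatrix}A&0\\B_cC&A_c\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}D_cC&C_c\end{bmatrix}.
\end{align*}
With $K(s)=C_c(sI-A_c)^{-1}B_c+D_c$, its transfer matrix is
\begin{align*}
G(s)=K(s)C(sI-A)^{-1}Be^{-s\tau}=E(sI-F)^{-1}He^{-s\tau},
\end{align*}
where $(F,H,E)$ is a minimal realization of $(\mathcal A,\mathcal B,\mathcal C)$.

\begin{definition}
Condition (P) holds if $(\mathcal A,\mathcal B,\mathcal C)$ is stabilizable and detectable, and $G$ is analytic in $\re s>0$ and satisfies there
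\begin{align*}
G(s)+G(s)^*+2\gamma I\ge0.
\end{align*}
\end{definition}

Thus $G+\gamma I$ is positive real. In particular, the poles of $G$ on the imaginary axis are simple and have Hermitian positive semidefinite residues \citep{anderson1973}.

We write $\sigma_i=\varphi_i(u_i)$ and $w_i=\sum_jL_{ij}\sigma_j$. The following inequality is the only place where the equality of the actuators will matter.

\begin{lemma}\label{lem:phi}
Let $\varphi\in\mathcal N$ and $\Psi(a)=a\varphi(a)-\int_0^a\varphi(r)\,dr$. Then $\Psi\ge0$, and for all real $a,b$,
\begin{align*}
a\,(\varphi(a)-\varphi(b))\ge\Psi(a)-\Psi(b)+\tfrac12(\varphi(a)-\varphi(b))^2.
\end{align*}
\end{lemma}
\begin{proof}
Monotonicity gives $\Psi\ge0$. The left side minus $\Psi(a)-\Psi(b)$ equals $\int_b^a(\varphi(r)-\varphi(b))\,dr$. Since $0\le\varphi'\le1$ almost everywhere, this is at least $\int_b^a(\varphi(r)-\varphi(b))\varphi'(r)\,dr=\frac12(\varphi(a)-\varphi(b))^2$.
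\end{proof}

For a vector argument, $\Psi$ will mean the sum over the components. The next three lemmas are proved in Appendix~\ref{app:lemmas}. They allow different maps $\varphi_i\in\mathcal N$.

\begin{lemma}\label{lem:red}
Suppose that $(\mathcal A,\mathcal B,\mathcal C)$ is stabilizable and detectable, the digraph has a spanning tree, and $\varepsilon(t)\to0$. For every solution there are functions $\eta_i$ and locally bounded functions $e_i$ with $e_i(t)\to0$ such that
\begin{align}\label{red}
\dot\eta_i=F\eta_i+H\sigma_i(t-\tau),\quad z_i=-\sum_jL_{ij}\eta_j,\quad u_i=Ez_i+e_i.
\end{align}
If $\varepsilon\in L^2$, then $e\in L^2$. Moreover,
\begin{align}\label{detect}
\limsup_{t\to\infty}\|x_i(t)-x_j(t)\|\le c\limsup_{t\to\infty}\|u(t)\|,
\end{align}
where $c$ depends only on the agent, the protocol and the digraph.
\end{lemma}

It follows from \eqref{red} that
\begin{align}\label{zeq}
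\dot z_i=Fz_i-Hw_i(t-\tau),\qquad\sum_i\xi_iz_i=0.
\end{align}

\begin{lemma}\label{lem:diss}
Suppose that (P) holds, and put $s_i=w_i^\top Ez_i-\gamma\|w_i\|^2$. Then, for all $t_1\ge t_0\ge0$,
\begin{align*}
\int_{t_0}^{t_1}s_i\,dt\le c\Big(\|z_i(t_0)\|^2+\int_{t_0-\tau}^{t_0}\|w_i\|^2dt\Big).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:conv}
In the setting of Lemma~\ref{lem:red}, suppose that $\sigma\in L^2$, or that there are constants $c_1,t_*$ and a locally bounded function $r$ with $r(t)\to0$ such that, for all $t_1\ge t_0\ge t_*$,
\begin{align}\label{crit}
\int_{t_0}^{t_1}\|\sigma\|^2dt\le c_1\Big(\|z(t_0)\|^2+\int_{t_0-\tau}^{t_0}\|\sigma\|^2dt\Big)+\int_{t_0}^{t_1}r\,dt.
\end{align}
Then $z(t)\to0$, $u(t)\to0$ and $x_i(t)-x_j(t)\to0$.
\end{lemma}

\section{GLOBAL CONSENSUS WITH EQUAL SATURATION LEVELS}\label{sec:main}

We first prove that (P) is sufficient for any number of inputs, starting with strongly connected digraphs. We then prove that, for one input, every scale-free protocol satisfies (P).

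\subsection{Strongly Connected Digraphs}

\begin{theorem}\label{thm:strong}
Consider the agents \eqref{agent} with the protocol \eqref{protocol}. Suppose that (P) holds, $\varphi_1=\dots=\varphi_n=\varphi\in\mathcal N$, and $\varepsilon(t)\to0$. Then, on every strongly connected digraph in $\mathbb G_d$, global consensus is achieved and $u(t)\to0$.
\end{theorem}
\begin{proof}
As in \citet{yi2017}, put
\begin{align*}
q_i=\frac12\sum_ja_{ij}\|\sigma_i-\sigma_j\|^2.
\end{align*}
Since $w_i=\sum_ja_{ij}(\sigma_i-\sigma_j)$, Lemma~\ref{lem:phi} gives
\begin{align*}
w_i^\top u_i\ge\sum_jL_{ij}\Psi(u_j)+q_i.
\end{align*}
The Cauchy--Schwarz inequality gives $\|w_i\|^2\le2\deg_iq_i$. Hence
\begin{align*}
\gamma\|w_i\|^2\le(1-\theta)q_i,\qquad
|w_i^\top e_i|\le\frac\theta2q_i+\frac{\deg_i}{\theta}\|e_i\|^2.
\end{align*}
With $Ez_i=u_i-e_i$, we obtain
\begin{align}\label{key}
s_i\ge\sum_jL_{ij}\Psi(u_j)+\frac\theta2q_i-\frac{\deg_i}{\theta}\|e_i\|^2.
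\end{align}
Strong connectivity has not been used so far.

Next we bound $\sigma$ by the $q_i$. By \eqref{zeq}, $\sum_i\xi_iu_i=\sum_i\xi_ie_i$. So in each input channel some agent has a command at most $\|e\|$, and some agent has a command at least $-\|e\|$. The same is true after $\varphi$ is applied. Every component of $\sigma$ is therefore bounded in absolute value by $\|e\|+\max_{i,j}\|\sigma_i-\sigma_j\|$. The digraph is strongly connected and all $\xi_i$ are positive, so
\begin{align*}
\|\sigma\|^2\le c\Big(\sum_i\xi_iq_i+\|e\|^2\Big).
\end{align*}

Multiply \eqref{key} by $\xi_i$ and sum over $i$. The terms with $\Psi$ cancel because $\xi^\top L=0$. Thus
\begin{align}\label{sum}
\sum_i\xi_is_i\ge c_2\|\sigma\|^2-c_3\|e\|^2,
\end{align}
with positive constants $c_2,c_3$ that do not depend on $\varphi$. Integrating \eqref{sum} and applying Lemma~\ref{lem:diss} gives \eqref{crit}, with $r$ a multiple of $\|e\|^2$. Lemma~\ref{lem:conv} completes the proof.
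\end{proof}

\begin{remark}
The Lyapunov function of \citet{yi2017} is a $\xi$-weighted sum of integrals of the saturation. It rests on the pairing of $w$ with $\sigma$, which is nonnegative for any actuators but has to be matched by an integrator in the loop. The proof above pairs $w$ with $u$. This can be matched by any loop satisfying (P), but it needs the same function $\Psi$ at all agents.
\end{remark}

\subsection{Digraphs Having A Spanning Tree}

\begin{theorem}\label{thm:tree}
Consider the agents \eqref{agent} with the protocol \eqref{protocol}. Suppose that (P) holds, $\varphi_1=\dots=\varphi_n=\varphi\in\mathcal N$, and $\varepsilon(t)\to0$. Then, on every digraph in $\mathbb G_d$, global consensus is achieved and $u(t)\to0$.
\end{theorem}
\begin{proof}
The roots evolve independently of the followers. By Theorem~\ref{thm:strong}, $u_j$, $\sigma_j$ and $\Psi(u_j)$ tend to zero for $j\in\mathcal R$. By Lemma~\ref{lem:graph} and $\Psi\ge0$,
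\begin{align*}
\sum_{i\in\mathcal F}\pi_i\sum_jL_{ij}\Psi(u_j)\ge\sum_{j\in\mathcal F}\Psi(u_j)-c\sum_{j\in\mathcal R}\Psi(u_j)\ge-c\sum_{j\in\mathcal R}\Psi(u_j).
\end{align*}
Every follower is reached from a root along a path whose other agents are all followers. Hence
\begin{align*}
\|\sigma\|^2\le c\Big(\sum_{i\in\mathcal F}\pi_iq_i+\sum_{j\in\mathcal R}\|\sigma_j\|^2\Big).
\end{align*}
Summing \eqref{key} over $\mathcal F$ with the weights $\pi_i$ now gives $\sum_{i\in\mathcal F}\pi_is_i\ge c\|\sigma\|^2-r(t)$, where $r$ is locally bounded and tends to zero. Lemmas~\ref{lem:diss} and~\ref{lem:conv} apply as before.
\end{proof}

\subsection{Linear and Saturated Consensus Are Equivalent}

A uniform ring is a digraph with $n\ge2$ agents in which agent $i+1$ listens only to agent $i$, with indices modulo $n$, and all weights are equal. Our first main result is the following.

\begin{theorem}\label{thm:kalman}
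Consider the agents \eqref{agent} with $m=1$ and the protocol \eqref{protocol}. For every $d\in(0,\infty]$ and $\tau\ge0$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The protocol is scale-free on $\mathbb G_d$.
\item[(b)] Without saturation, global consensus is achieved on every uniform ring in $\mathbb G_d$.
\item[(c)] Condition (P) holds.
\item[(d)] For every common actuator map $\varphi\in\mathcal N$, in particular for every common saturation level, global consensus is achieved on every digraph in $\mathbb G_d$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:tree} shows that (c) implies (d). Clearly (d) implies (a), and (a) implies (b). Assume (b).

The ring with $n$ agents and weight $a<d$ has the nonzero Laplacian eigenvalues $\lambda=a(1-e^{2\pi\jmath k/n})$, $0<k<n$. For them,
\begin{align*}
-\frac1\lambda=-\frac1{2a}\Big(1+\jmath\cot\frac{\pi k}n\Big).
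\end{align*}
As $a$, $n$ and $k$ vary, these points form a dense subset of the half-plane with real part less than $-\gamma$.

Fix such a $\lambda$, with $Lv=\lambda v$ and $v\ne0$. Suppose that $\re s\ge0$ and that the matrix
\begin{align*}
sI-\mathcal A+\lambda e^{-s\tau}\mathcal B\mathcal C
\end{align*}
has a nonzero null vector $(x^0,\chi^0)$. Then $x^0\ne0$, because $A_c$ is Hurwitz. The functions $x_i=-v_ie^{st}x^0/\lambda$ and $\chi_i=v_ie^{st}\chi^0$ solve the linear network. Since $v$ is not constant, their real or imaginary parts contradict (b). So the matrix is nonsingular whenever $\re s\ge0$.

By the Hautus test, $(\mathcal A,\mathcal B,\mathcal C)$ is therefore stabilizable and detectable. Off the spectrum of $\mathcal A$, the determinant of the matrix is $\det(sI-\mathcal A)(1+\lambda G(s))$. Thus, on $\re s>0$ with finitely many points removed, $G$ omits the dense set found above. Since $G$ is either zero or an open map, $\re G\ge-\gamma$ there. This bound also rules out poles in $\re s>0$, so (c) holds.
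\end{proof}

\begin{remark}
A common constant gain $k\in(0,1]$ in the actuators has the same effect as multiplying all weights by $k$, which maps $\mathbb G_d$ into itself. So (a) is the hypothesis of the Kalman conjecture for the family $\mathbb G_d$, and (d) is its conclusion.
\end{remark}

\begin{remark}\label{rem:design}
For $d<\infty$, and for any $m$ and $\tau$, condition (P) can be met whenever $(A,B,C)$ is stabilizable and detectable and $A$ is neutrally stable. The latter means that the eigenvalues of $A$ have nonpositive real parts and that those on the imaginary axis, $\jmath\omega_k$, are semisimple. Let $R_k$ be the residue of $C(sI-A)^{-1}B$ at $\jmath\omega_k$. By interpolation, choose a real, proper and stable $K_0$ with $K_0(\jmath\omega_k)=e^{\jmath\omega_k\tau}R_k^*$, and take $K=\kappa K_0$ with $\kappa>0$. Then
\begin{align*}
G(s)=\kappa\sum_k\frac{R_k^*R_k}{s-\jmath\omega_k}+\kappa G_1(s),
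\end{align*}
where $G_1$ is bounded in $\re s>0$. The inequality in (P) holds once $\kappa\|G_1(s)\|\le\gamma$ there. The pair $(\mathcal A,\mathcal B)$ inherits stabilizability from $(A,B)$. If $Av=\jmath\omega_kv$ and $v\ne0$, then $Cv$ is nonzero by detectability and lies in the range of $R_k$ by stabilizability. Hence $K(\jmath\omega_k)Cv\ne0$, and $(\mathcal A,\mathcal C)$ is detectable.
\end{remark}

\section{EVENT-TRIGGERED CONTROL WITH EQUAL SATURATION LEVELS}\label{sec:event}

In this section each agent measures its own state and broadcasts it at triggering times $0=t^i_1<t^i_2<\cdots$. Between broadcasts, the agent and its listeners use the model-based estimate \citep{garcia2015}
\begin{align*}
\hat x_i(t)=e^{A(t-t^i_k)}x_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}).
\end{align*}
The protocol \eqref{protocol} is driven by $\zeta_i=-\sum_jL_{ij}C\hat x_j$. Given a threshold function $\delta_i$, agent $i$ triggers at
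\begin{align}\label{trigger}
t^i_{k+1}=\inf\{t>t^i_k:\|e^{A(t-t^i_k)}x_i(t^i_k)-x_i(t)\|\ge\delta_i(t)\}.
\end{align}
For single integrators and $\delta_i(t)^2=\alpha_ie^{-\beta_it}$, this is the law of \citet{yi2017}, apart from the convention at the threshold.

\begin{theorem}\label{thm:event}
Suppose that (P) holds, which for $m=1$ just means that the protocol is scale-free on $\mathbb G_d$. Let the digraph belong to $\mathbb G_d$, and let all agents have the same level $h<\infty$. Let each $\delta_i$ be positive and continuous with $\delta_i(t)\to0$. Then, under \eqref{trigger},
\begin{itemize}
\item[(i)] there is no Zeno behavior;
\item[(ii)] global consensus is achieved;
\item[(iii)] if $\delta_i(t)=\alpha_i(1+t)^{-\beta}$ with $\alpha_i>0$ and a common $\beta>0$, the inter-event times of each solution have a positive lower bound.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The error $\tilde x_i=\hat x_i-x_i$ is zero at each $t^i_k$ and satisfies $\|\tilde x_i\|\le\delta_i$. Between events,
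\begin{align}\label{errdot}
\|\dot{\tilde x}_i(t)\|\le\|A\|\delta_i(t)+\|B\|\,\|\sigma_i(t-\tau)\|.
\end{align}
The right side is bounded, and $\delta_i$ has a positive minimum on each compact interval. So each compact interval contains finitely many events.

(ii) The measurement error $\varepsilon_i=-\sum_jL_{ij}C\tilde x_j$ tends to zero. Apply Theorem~\ref{thm:tree}.

(iii) By Theorem~\ref{thm:tree}, $u(t)\to0$, so the saturation is inactive after a finite time. From then on, the variables $\sum_jL_{ij}x_j$ and $\chi_i$ obey a linear autonomous retarded equation forced by $\varepsilon$. All unforced solutions of this equation tend to zero, by Theorem~\ref{thm:tree} with $\varphi(a)=a$. It is therefore exponentially stable \citep{hale1993}. Since $\varepsilon(t)=O((1+t)^{-\beta})$, the same estimate holds for $u$ and $\sigma$. By \eqref{errdot}, $\|\dot{\tilde x}_i(t)\|\le c(1+t)^{-\beta}$ for all $t\ge0$, and hence
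\begin{align*}
\alpha_i(1+t^i_{k+1})^{-\beta}\le c\,(t^i_{k+1}-t^i_k)(1+t^i_k)^{-\beta}.
\end{align*}
It follows that $t^i_{k+1}-t^i_k\ge\min\{1,\alpha_i2^{-\beta}/c\}$.
\end{proof}

\begin{remark}
The thresholds use no information about the network and need not be integrable. The protocol uses only the bound $d$, which each agent can enforce by scaling its own weights. The lower bound in (iii) may depend on the digraph and on the initial data.
\end{remark}

\section{GLOBAL CONSENSUS WITH UNEQUAL SATURATION LEVELS}\label{sec:unequal}

We now let $\varphi_i=\sat_{h_i}$. For single integrators, different levels cause no difficulty. The situation changes as soon as the agent can oscillate.

\subsection{Agents with an Oscillatory Mode}

Our second main result applies to every scale-free protocol, whatever its order and however small its gain.

\begin{theorem}\label{thm:mismatch}
Let $m=1$, and let the protocol \eqref{protocol} be scale-free on $\mathbb G_d$. Suppose that $A$ has a nonzero eigenvalue on the imaginary axis. Then, for all $0<h'<h$, there is a strongly connected digraph in $\mathbb G_d$ on which the network with
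\begin{align*}
h_1=h',\qquad h_i=h\quad(i\ne1)
\end{align*}
has a periodic solution that does not reach consensus. The digraph can be taken to be a weighted directed ring with one additional link.
\end{theorem}

The proof is in Appendix~\ref{app:mismatch}; its idea is as follows. The weak agent clips a sinusoid slightly and so produces higher harmonics. One neighbor returns these harmonics, and passing through the saturation again they shift the phase of the fundamental. The rest of the ring filters out the higher harmonics. Near the resonance of $A$, however, it can be tuned to return the fundamental with exactly the gain and phase needed to sustain it. By Theorem~\ref{thm:kalman}, no such solution exists for $h'=h$.

\subsection{Agents with One Integrator}

The positive result rests on the Lyapunov function of \citet{yi2017}.

\begin{theorem}\label{thm:integrator}
Let $m=1$, and let $(\mathcal A,\mathcal B,\mathcal C)$ be stabilizable and detectable. Suppose that
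\begin{align*}
G(s)=\frac Ms+\tilde G(s),\qquad M>0,\qquad|\tilde G(s)|\le\gamma\ \text{ for }\re s>0.
\end{align*}
Let $\varepsilon\in L^2$ with $\varepsilon(t)\to0$. Then global consensus is achieved on every digraph in $\mathbb G_d$, for arbitrary $\varphi_1,\dots,\varphi_n\in\mathcal N$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:red}, and put $v_i=Ez_i$, $\sigma_i^0=\varphi_i(v_i)$ and $\rho_i=E\dot\eta_i$. Then
\begin{align*}
\dot v_i=-\sum_jL_{ij}\rho_j,\qquad|\dot\sigma^0_i|\le|\dot v_i|,\qquad\sigma_i-\sigma_i^0\in L^2.
\end{align*}
The matrix $F$ has a simple eigenvalue at zero, and its other eigenvalues are stable. So $EFe^{Ft}$ and the impulse response $\tilde g$ of $\tilde G$ decay exponentially, and $sG(s)$ has finite $L^2$ gain. Up to a term in $L^2$, the signal $\rho_i$ is thus the response of $sG(s)=M+s\tilde G(s)$ to $\sigma_i^0$. Hence
\begin{align}\label{rho}
\rho_i=M\sigma_i^0+\tilde g*\dot\sigma_i^0+r_i,\qquad r_i\in L^2.
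\end{align}

Let $Q_i=\frac12\sum_ja_{ij}(\rho_i-\rho_j)^2$. Then
\begin{align*}
-\rho_i\dot v_i=\frac12\sum_jL_{ij}\rho_j^2+Q_i,\qquad\dot v_i^2\le2\deg_iQ_i.
\end{align*}
The product $\sigma_i^0\dot v_i$ is the derivative of $\int_0^{v_i}\varphi_i(a)\,da\ge0$. Convolution with $\tilde g$ is causal and has $L^2$ gain at most $\gamma$. So \eqref{rho} gives, with $c$ independent of $t$,
\begin{align*}
-\int_0^t\rho_i\dot v_i\le c+\gamma\int_0^t\dot v_i^2+c\Big(\int_0^t\dot v_i^2\Big)^{1/2}\le c+\Big(1-\frac\theta2\Big)\int_0^tQ_i.
\end{align*}
Therefore
\begin{align}\label{Qbound}
\int_0^t\Big(\sum_jL_{ij}\rho_j^2+\theta Q_i\Big)\le c\qquad\text{for all }t\ge0.
\end{align}

Summing \eqref{Qbound} with the weights $\xi_i$ shows that $Q_i$ is integrable for $i\in\mathcal R$. For $i,j\in\mathcal R$ we then have $\dot v_i\in L^2$ and $\rho_i-\rho_j\in L^2$, and by \eqref{rho} also $\sigma_i^0-\sigma_j^0\in L^2$. Since $\sum_i\xi_iv_i=0$, at each time some root has $\sigma_i^0\le0$ and some root has $\sigma_i^0\ge0$. Hence $\sigma_i^0$ and $\rho_i$ belong to $L^2$ for all roots.

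Summing \eqref{Qbound} over $\mathcal F$ with the weights $\pi_i$ now shows that $\rho_i$ and $\dot v_i$ belong to $L^2$ for all followers. By \eqref{rho}, so does $\sigma^0_i$. Thus $\sigma\in L^2$, and Lemma~\ref{lem:conv} applies.
\end{proof}

\begin{corollary}\label{cor:class}
Let $m=1$, $d<\infty$ and $\tau\ge0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some protocol \eqref{protocol} achieves global consensus on every digraph in $\mathbb G_d$ for all levels $h_1,\dots,h_n\in(0,\infty]$.
\item[(b)] $(A,B,C)$ is stabilizable and detectable, and $A$ has no eigenvalue in $\re s\ge0$ except possibly an algebraically simple one at zero.
\end{itemize}
\end{corollary}
\begin{proof}
A protocol as in (a) is scale-free, so (P) holds by Theorem~\ref{thm:kalman}. Hence $(A,B,C)$ is stabilizable and detectable, and each eigenvalue of $A$ in $\re s\ge0$ is a pole of $G$ whose order is its algebraic multiplicity. By (P), these eigenvalues are imaginary and simple. Theorem~\ref{thm:mismatch} excludes the nonzero ones.

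Assume (b). If $A$ is Hurwitz, take $u_i=0$. Otherwise, the protocol of Remark~\ref{rem:design} satisfies the assumptions of Theorem~\ref{thm:integrator}.
\end{proof}

\subsection{A Fixed Strongly Connected Digraph}

The digraph in Theorem~\ref{thm:mismatch} depends on $h'/h$. The next theorem, which holds for any $m$, shows that it has to. It also shows that unequal levels cannot make a strongly connected network diverge.

\begin{theorem}\label{thm:fixed}
Suppose that (P) holds and $\varepsilon(t)\to0$, and fix a strongly connected digraph in $\mathbb G_d$. Let the levels be finite, with largest value $\bar h$ and smallest value $\underline h$.
\begin{itemize}
\item[(i)] For each $\varrho\in(0,1]$ there is a constant $c_\varrho$ such that, if $\underline h\ge\varrho\bar h$, every solution satisfies $\limsup_{t\to\infty}\|x_i(t)-x_j(t)\|\le c_\varrho\bar h$.
\item[(ii)] There is a $\varrho_0<1$ such that global consensus is achieved whenever $\underline h\ge\varrho_0\bar h$.
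\end{itemize}
The constants depend on the agent, the protocol and the digraph.
\end{theorem}

The proof, in Appendix~\ref{app:fixed}, averages the Lyapunov function of \citet{yi2017} over the free motion of the agent.

\begin{remark}
Theorems~\ref{thm:tree} and~\ref{thm:mismatch} suggest a design rule for oscillatory agents: clip all commands in software at one level that no actuator falls below. Under (P), this guarantees global consensus on all of $\mathbb G_d$, whereas letting the stronger agents use their full authority can destroy it.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

The following examples are solved in closed form.

\emph{Neutrally stable agents.} Let $\tau=0$, let $(A,B)$ be stabilizable, and let $P>0$ satisfy $A^\top P+PA\le0$. Consider the protocol
\begin{align*}
u_i=-\kappa B^\top P\sum_jL_{ij}x_j,\qquad\kappa>0.
\end{align*}
Its loop $G(s)=\kappa B^\top P(sI-A)^{-1}B$ is positive real. If $Av=\jmath\omega v$ with $v\ne0$, then $A^\top Pv=-\jmath\omega Pv$, so $B^\top Pv\ne0$ by stabilizability. Thus (P) holds with $d=\infty$. By Theorem~\ref{thm:tree}, global consensus is achieved for every $\kappa$, every common level and every digraph with a spanning tree. No detailed balance is needed. For harmonic oscillators $\ddot y_i+y_i=\sat_{h_i}(u_i)$ with $u_i=-\kappa\sum_jL_{ij}\dot y_j$, Theorem~\ref{thm:mismatch} shows that this conclusion is lost when a single level is lowered.

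\emph{Single integrators with delay.} For $\dot x_i=\sat_{h_i}(u_i(t-\tau))$ and $u_i=-\sum_jL_{ij}x_j$,
\begin{align*}
G(s)=\frac{e^{-s\tau}}s=\frac1s-\int_0^\tau e^{-sr}dr.
\end{align*}
Since $\re G(\jmath\omega)\to-\tau$ as $\omega\to0$, the protocol is scale-free on $\mathbb G_d$ only if $\tau\le1/(2d)$. For every such delay, Theorem~\ref{thm:integrator} gives global consensus with arbitrary levels. So saturation costs nothing of the linear delay bound, which goes back to \citet{tian2008}.

\emph{Two inputs.} Let $A=0$, $B=C=I_2$, $\tau=0$, and let the protocol be the static gain
\begin{align*}
K=\begin{bmatrix}-1&1\\-4&3\end{bmatrix}.
\end{align*}
Both eigenvalues of $K$ equal one, so the protocol is scale-free on $\mathbb G_\infty$. Take one leader, and one follower that listens to it with weight $a$. The command of the follower obeys $\dot u=-aK\sat_h(u)$, which has the unbounded solution $u(t)=(h,\,h+aht)^\top$. Hence the assumption $m=1$ in Theorem~\ref{thm:kalman} cannot be removed.

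\section{CONCLUSION}\label{sec:concl}

For identical single-input agents and stable linear protocols, consensus on all digraphs with a spanning tree and bounded in-degrees implies global consensus on these digraphs under any common saturation. The conclusion persists under event-triggered state broadcasts. With a finite degree bound and arbitrary levels, it can be secured only for agents that have at most one integrator and are otherwise stable, and for all such agents that are stabilizable and detectable. We have not treated switching digraphs, nonidentical delays or protocols with integral action. An exact condition for agents with several inputs, and the size of the smallest network on which a given mismatch destroys consensus, also remain open.

\appendix

\section{Proofs of Lemmas \ref{lem:red}--\ref{lem:conv}}\label{app:lemmas}

\noindent{\bf Proof of Lemma~\ref{lem:red}.}
Let $\bar\eta_j$ solve $\dot{\bar\eta}_j=\mathcal A\bar\eta_j+\mathcal B\sigma_j(t-\tau)$ with $\bar\eta_j(0)=(x_j(0),0)$. Its first block is $x_j$. Put $\bar z_i=-\sum_jL_{ij}\bar\eta_j$. By linearity, $u_i-\mathcal C\bar z_i$ is the response of the stable protocol to the initial state $\chi_i(0)$ and the input $\varepsilon_i$. It tends to zero, and it belongs to $L^2$ if $\varepsilon_i$ does.

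By stabilizability, $\bar\eta_j(0)$ is the sum of a vector in the controllable subspace and a vector in the stable subspace of $\mathcal A$. The second vector contributes an exponentially decaying term to $\mathcal C\bar\eta_j$. The rest of $\bar\eta_j$ stays in the controllable subspace. Taking it modulo the unobservable vectors gives the state $\eta_j$ of the minimal realization. This proves \eqref{red}.

Choose $J$ such that $\mathcal A-J\mathcal C$ is Hurwitz. Then
\begin{align*}
\dot{\bar z}_i=(\mathcal A-J\mathcal C)\bar z_i+J\mathcal C\bar z_i-\mathcal Bw_i(t-\tau).
\end{align*}
Since $\mathcal C\bar z_i-u_i\to0$ and $\|w\|\le c\|u\|$, we get $\limsup\|\bar z\|\le c\limsup\|u\|$. The kernel of $L$ consists of the constant vectors, so \eqref{detect} follows.\hfill\qed

\vspace{1ex}\noindent{\bf Proof of Lemma~\ref{lem:diss}.}
We omit the index $i$. First suppose that $z$ and $w$ vanish before some time $t_-$. By causality, we may set $w=0$ after $t_1$. The matrix $F$ has no eigenvalue in $\re s>0$. For $\alpha>0$, Parseval's formula therefore gives
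\begin{align*}
\int_{t_-}^{t_1}e^{-2\alpha t}(w^\top Ez-\gamma\|w\|^2)\,dt
=-\frac1{2\pi}\int_{\mathbb R}\re\big[\hat w^*(G+\gamma I)\hat w\big](\alpha+\jmath\omega)\,d\omega\le0,
\end{align*}
where $\hat w$ is the Laplace transform of $w$. The inequality persists as $\alpha\to0$.

In the general case, let $Z=\|z(t_0)\|^2+\int_{t_0-\tau}^{t_0}\|w\|^2dt$ and $t_-=t_0-\tau-1$. Keep $w$ on $[t_0-\tau,t_1]$, and set it to zero before $t_-$. By controllability, it can be redefined on $[t_-,t_0-\tau)$, with energy at most $cZ$, so that the solution starting from rest equals $z(t_0)$ at time $t_0$. This solution agrees with $z$ on $[t_0,t_1]$. Its integral of $w^\top Ez-\gamma\|w\|^2$ over $[t_-,t_1]$ is nonpositive, and the part over $[t_-,t_0]$ is at most $cZ$ in absolute value.\hfill\qed

\vspace{1ex}\noindent{\bf Proof of Lemma~\ref{lem:conv}.}
Put $\ell=\tau+1$, $I(t)=\int_{t-\ell}^t\|\sigma\|^2$ and $\bar e(t)=\sup_{r\ge t-1}\|e(r)\|^2$. For $t\ge1$ and $s\in[-1,0]$, equation \eqref{zeq} gives $\|z_i(t+s)-e^{Fs}z_i(t)\|^2\le cI(t)$. Since $\varphi_i$ is Lipschitz,
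\begin{align*}
\int_{-1}^0\|\varphi_i(Ee^{Fs}z_i(t))\|^2ds\le c\,(I(t)+\bar e(t)).
\end{align*}
As a function of $z_i(t)$, the left side is continuous and nondecreasing along rays. By observability, it is positive away from zero. It therefore has a positive lower bound outside each ball around zero. Hence there is a nondecreasing function $\nu$, with values in $[0,\infty]$ and $\nu(0^+)=0$, such that
\begin{align}\label{nu}
\|z(t)\|^2\le\nu(I(t)+\bar e(t)).
\end{align}
It suffices to show $I(t)\to0$. Then $z\to0$ and $u\to0$, and \eqref{detect} gives consensus.

If $\sigma\in L^2$, this is clear. Otherwise, let $T_k=t_*+k\ell$, $I_k=I(T_k)$ and $r_k=\int_{T_{k-1}}^{T_k}r\,dt$. By \eqref{crit}, for $1\le k<l$,
\begin{align}\label{blocks}
\sum_{j=k+1}^lI_j\le c_1(\|z(T_k)\|^2+I_k)+\sum_{j=k+1}^lr_j.
\end{align}
Since $r_j\to0$, taking $k=1$ shows that $\liminf I_j=0$. Given $\delta>0$, we can thus choose $k_0$ with $I_{k_0}\le\delta$, $\bar e(T_{k_0})\le\delta$, and $r_j\le\delta/2$ for all $j>k_0$.

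Suppose that $l>k_0$ and $I_l>\delta$. Let $k\ge k_0$ be the last index below $l$ with $I_k\le\delta$. Then $r_j\le I_j/2$ for $k<j\le l$. By \eqref{blocks} and \eqref{nu},
\begin{align*}
I_l\le2c_1(\nu(2\delta)+\delta).
\end{align*}
Letting $\delta\to0$ gives $I_l\to0$, and hence $I(t)\to0$.\hfill\qed

\section{Proof of Theorem \ref{thm:mismatch}}\label{app:mismatch}

We solve the harmonic balance equations exactly. The higher harmonics are found by a contraction and the first one by a topological argument, in the manner of \citet{bergen1971}.

By scaling, let $h'=1<h$. Condition (P) holds by Theorem~\ref{thm:kalman}. Let $\jmath\omega_0$ be the imaginary eigenvalue of $A$ with the largest $\omega_0>0$. It is a simple pole of $G$ with a residue $r_0>0$. In this appendix, $k$ always denotes an odd integer. For a $2\pi$-periodic function $f(\psi)$, we write $\hat f_k$ for its Fourier coefficients and $\|f\|_2$ for its root mean square. Since $G$ has no imaginary pole above $\omega_0$ and decays at least like $1/|s|$, there is a constant $c_4$ with
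\begin{align*}
2|G(\jmath k\omega)|\le c_4/|k|\qquad\text{for }|k|\ge3,\ |\omega-\omega_0|\le\omega_0/2.
\end{align*}

\emph{Step 1: The network.}
Let $0<b<\min\{1,d\}$, $0<\kappa\le1/4$, $\mu>0$ and $N\ge2$. Take $N+1$ agents, with the nonzero weights
\begin{align*}
a_{l+1,l}=b\quad(1\le l\le N),\qquad a_{12}=b\kappa,\qquad a_{1,N+1}=b\mu/N.
\end{align*}
This digraph is strongly connected, and it belongs to $\mathbb G_d$ once $\mu/N\le1/2$. Put
\begin{align*}
T=\frac{bG}{1+bG},\qquad\Gamma=\kappa T+\frac\mu N\sum_{l=1}^NT^l.
\end{align*}
On the imaginary axis, $\re(bG)>-1/2$ away from the poles of $G$. So $|T|<1$ and $|T|\le2|G|$ there.

Suppose that $\omega>0$ and that no $\jmath k\omega$ is an eigenvalue of $A$. Suppose also that $U\ne0$ is a real continuous $2\pi$-periodic function with only odd harmonics, and that $S=\sat_1(U)$ satisfies
\begin{align}\label{hb}
\hat U_k=-\Gamma(\jmath k\omega)\hat S_k\quad\text{for all }k,\qquad\sum_k|\hat S_k|\le h.
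\end{align}
Note that $S$ has only odd harmonics too, because $U(\psi+\pi)=-U(\psi)$. Define
\begin{align*}
\sigma_{l+1}(t)=\sum_kT(\jmath k\omega)^l\hat S_ke^{\jmath k\omega t},\qquad0\le l\le N.
\end{align*}
Then $|\sigma_{l+1}|\le h$. Since $-1$ is not an eigenvalue of $e^{\mathcal A\pi/\omega}$, the agents driven by these inputs, together with their protocols, have a solution that changes sign after time $\pi/\omega$. The resulting command $u_i$ has the Fourier coefficients $-G(\jmath k\omega)\sum_jL_{ij}\hat\sigma_{j,k}$. The identity $bG(1-T)=T$ and \eqref{hb} show that $u_i=\sigma_i$ for $i\ge2$ and $u_1(t)=U(\omega t)$. Thus $\sigma_i=\sat_{h_i}(u_i)$ for all $i$, and we have a periodic solution of the closed loop. It does not reach consensus, since consensus would force $u_1\to0$. It remains to solve \eqref{hb}.

\emph{Step 2: The higher harmonics.}
We look for $U=a\cos\psi+W$ with $1<a<2$, where $W$ contains only odd harmonics with $|k|\ge3$. Let $(\Gamma_k)_{|k|\ge3}$ be any sequence with
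\begin{align}\label{mult}
\Gamma_{-k}=\overline{\Gamma_k},\qquad|\Gamma_k|\le2\kappa\min\{1,c_4/|k|\}.
\end{align}
The equations $\hat W_k=-\Gamma_k\hat S_k$, $|k|\ge3$, form a fixed-point problem for $W$ with contraction constant $2\kappa\le1/2$ in $\|\cdot\|_2$. They have a unique solution, which depends continuously on $(\Gamma_k)$ in the supremum norm. Since $\|S\|_2\le1$, we have $\|W\|_2\le2\kappa$ and $\|W'\|_2\le c_4$. In particular, $U$ is absolutely continuous.

The function $f=S-\cos\psi$ has mean zero and satisfies $\|f\|_2\le a-1+2\kappa$ and $\|f'\|_2\le3+c_4$. For each integer $J\ge1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_k|\hat S_k|\le1+\sqrt{2J}\,(a-1+2\kappa)+\sqrt{2/J}\,(3+c_4).
\end{align*}
So there is a $\delta_0\in(0,1/4]$, independent of $b$, such that the inequality in \eqref{hb} holds whenever $a-1\le\delta_0$ and $\kappa\le\delta_0$.

\emph{Step 3: The choice of $a$ and $b$.}
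Put $G_k=G(\jmath k\omega_0)$ for $|k|\ge3$. We claim that $G_k$ is nonreal for infinitely many $k>0$. Write $G=G_0e^{-s\tau}$ with $G_0$ rational, and let $R(s)=G_0(s)/G_0(-s)$. If the claim fails, then $R(\jmath k\omega_0)=e^{2\jmath k\omega_0\tau}$ for all large $k$. The left side converges as $k\to\infty$. This forces $e^{4\jmath\omega_0\tau}=1$, so the right side is constantly $e^{2\jmath\omega_0\tau}$. The rational function $R$ then equals this constant identically. Hence $G_0(\jmath\omega)e^{-\jmath\omega_0\tau}$ is real for all real $\omega$ off its poles. But its product with $\omega-\omega_0$ tends to $-\jmath r_0$ as $\omega\to\omega_0$. This contradiction proves the claim.

The function $|G(\jmath\omega)|^2$ is rational in $\omega$, is not identically zero, and tends to zero. It is therefore eventually positive and strictly decreasing. By the claim, we can fix $k_0\ge3$ such that $G_{k_0}$ is nonreal and $|G_k|\ne|G_{k_0}|$ for $|k|\ne k_0$. Then $G_k\ne G_{k_0}$ for all $k\ne k_0$.

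Choose $a=1/\cos\phi$ with $0<\phi<\pi/(2k_0)$ and $a-1\le\delta_0$. For $S^0=\sat_1(a\cos\psi)$,
\begin{align*}
\hat S^0_{k_0}=-\frac1\pi\int_{-\phi}^{\phi}(a\cos\psi-1)\cos(k_0\psi)\,d\psi\ne0.
\end{align*}
Since $kG_k$ is bounded, the function
\begin{align*}
\Lambda(b)=\sum_{|k|\ge3}k\,|\hat S^0_k|^2\frac{bG_k}{1+bG_k}
\end{align*}
is meromorphic in $b\in\mathbb C$. It has a pole at $-1/G_{k_0}$, so it does not vanish identically. Fix $b\in(0,\min\{1,d\})$ with $\Lambda(b)\ne0$.

\emph{Step 4: The phase shift.}
Let $U^\kappa$ and $S^\kappa$ be given by Step 2 for $\Gamma_k=\kappa T(\jmath k\omega_0)$. The product $S^\kappa(U^\kappa)'$ is the derivative of a periodic function, so its mean is zero. By Parseval's formula, $\sum_kk\,\hat U^\kappa_k\overline{\hat S^\kappa_k}=0$, that is,
\begin{align*}
\jmath a\im\hat S^\kappa_1=-\kappa\sum_{|k|\ge3}k\,T(\jmath k\omega_0)|\hat S^\kappa_k|^2.
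\end{align*}
As $\kappa\to0$, we have $\|S^\kappa-S^0\|_2\to0$. Since $kT(\jmath k\omega_0)$ is bounded, the sum tends to $\Lambda(b)\ne0$. Fix $\kappa\le\delta_0$ so small that $\im\hat S_1^\kappa\ne0$. Then
\begin{align*}
\varsigma_*=-\frac a{2\hat S^\kappa_1}-\kappa
\end{align*}
is not real.

\emph{Step 5: The first harmonic.}
The map
\begin{align*}
\Theta(\mu,\vartheta)=\mu\int_0^1e^{-\jmath\vartheta r}dr=\mu\,\frac{\sin(\vartheta/2)}{\vartheta/2}\,e^{-\jmath\vartheta/2}
\end{align*}
is a homeomorphism from $(0,\infty)\times(-2\pi,2\pi)$ onto $\mathbb C\setminus(-\infty,0]$. Let $\mathbb D$ be a closed disk centered at $\varsigma_*$ that does not meet the real axis. For $\varsigma\in\mathbb D$, put
\begin{align*}
(\mu,\vartheta)=\Theta^{-1}(\varsigma),\qquad\omega=\omega_0+br_0\vartheta/N.
\end{align*}
The pair $(\mu,\vartheta)$ ranges over a compact set, and $\vartheta\ne0$. For large $N$, the digraph therefore belongs to $\mathbb G_d$ and no $\jmath k\omega$ is an eigenvalue of $A$. All limits below are taken as $N\to\infty$ and are uniform on $\mathbb D$.

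At the first harmonic,
\begin{align*}
\frac1{T(\jmath\omega)}=1+\frac1{bG(\jmath\omega)}=1+\frac{\jmath\vartheta}N+O(N^{-2}).
\end{align*}
Hence $T(\jmath\omega)^l=e^{-\jmath\vartheta l/N}+O(1/N)$ for $l\le N$, and $\Gamma(\jmath\omega)\to\kappa+\varsigma$.

At frequencies of at least $3\omega_0/2$, the function $T$ is continuous, has modulus less than one, and tends to zero at infinity. Its modulus there is thus at most some $T_0<1$. For $|k|\ge3$ it follows that
\begin{align*}
|\Gamma(\jmath k\omega)-\kappa T(\jmath k\omega)|\le\frac{\mu\,|T(\jmath k\omega)|}{N(1-T_0)}.
\end{align*}
So for large $N$ the sequence $\Gamma_k=\Gamma(\jmath k\omega)$ satisfies \eqref{mult}. In the supremum norm, it depends continuously on $\varsigma$ and converges to $(\kappa T(\jmath k\omega_0))$. Let $S$ be the corresponding function from Step 2. Then $\hat S_1\to\hat S^\kappa_1\ne0$.

For large $N$, the function
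\begin{align*}
f_N(\varsigma)=\Gamma(\jmath\omega)+\frac a{2\hat S_1}
\end{align*}
is therefore continuous on $\mathbb D$, and $f_N(\varsigma)\to\varsigma-\varsigma_*$. So $\varsigma\mapsto\varsigma-f_N(\varsigma)$ maps $\mathbb D$ into itself when $N$ is large. By Brouwer's theorem, $f_N$ has a zero. Since $\hat U_1=a/2$, this is the equation in \eqref{hb} for $k=1$, and the one for $k=-1$ is its conjugate. The other conditions in \eqref{hb} hold by Step 2.\hfill\qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

By scaling, let $\bar h=1$, so that all levels lie in $[\varrho,1]$.

(i) \emph{Reduction to the lossless part.}
By (P), the sum of the principal parts of $G$ at its imaginary poles has a minimal real realization $B_0^\top(sI-A_0)^{-1}B_0$ with $A_0$ skew-symmetric \citep{anderson1973}. Split $(F,H,E)$ into a stable part and a part $(F_0,H_0,E_0)$ with imaginary spectrum, and let $z_i^0$ be the state of the latter. Following \citet{artstein1982}, put
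\begin{align*}
p_i(t)=z_i^0(t)-\int_{t-\tau}^te^{F_0(t-\tau-s)}H_0w_i(s)\,ds.
\end{align*}
Then $\dot p_i=F_0p_i-e^{-F_0\tau}H_0w_i$. The minimal triple $(F_0,e^{-F_0\tau}H_0,E_0)$ realizes the same sum of principal parts, so we may identify it with $(A_0,B_0,B_0^\top)$. The signal $w$ is bounded and $e(t)\to0$. Hence every solution satisfies, for all large $t$,
\begin{align}\label{lossless}
\dot p_i=A_0p_i-B_0w_i,\qquad\|u_i-B_0^\top p_i\|\le c_5,\qquad\sum_i\xi_ip_i=0,
\end{align}
where $c_5$ depends neither on the solution nor on the levels. By \eqref{detect}, it suffices to find an ultimate bound for $p$ with the same uniformity. If $G$ has no imaginary pole, there is nothing more to prove.

Define
\begin{align*}
|y|_*=\lim_{t\to\infty}\frac1t\int_0^t\|B_0^\top e^{A_0s}y\|_1\,ds,\qquad V(p)=\sum_i\xi_ih_i|p_i|_*.
\end{align*}
The integrand is almost periodic and $(A_0,B_0^\top)$ is observable. So $|\cdot|_*$ is a norm, and it is invariant under $e^{A_0t}$.

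\emph{Claim.} There are $t_\varrho,R_*>0$ such that, along \eqref{lossless}, $V(p(t_0))=R\ge R_*$ implies $V(p(t_0+Rt_\varrho))\le R/2$.

We use a fluid limit, as in \citet{dai1995}. The constant $t_\varrho$ is specified below. If no $R_*$ works, there is a sequence of counterexamples with $R\to\infty$. For $t\in[0,t_\varrho]$, put
\begin{align*}
p_i^R(t)=R^{-1}e^{-A_0Rt}p_i(t_0+Rt),\qquad g_i^R(t)=e^{-A_0Rt}B_0\sigma_i(t_0+Rt).
\end{align*}
The $g_i^R$ are uniformly bounded, and $\dot p_i^R=-\sum_jL_{ij}g_j^R$. Along a subsequence, the levels converge, $g^R$ converges weakly-$*$ in $L^\infty$ to some $g$, and $p^R$ converges uniformly to a Lipschitz function $\bar p$. With the limiting levels,
\begin{align*}
\dot{\bar p}_i=-\sum_jL_{ij}g_j,\qquad\sum_i\xi_i\bar p_i=0,\qquad V(\bar p(0))=1,\qquad V(\bar p(t_\varrho))\ge\tfrac12.
\end{align*}

For each vector $y$, the form of the saturation and \eqref{lossless} give
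\begin{align*}
y^\top g_i^R&\le h_i\|B_0^\top e^{A_0Rt}y\|_1,\\
(p_i^R)^\top g_i^R&=h_i\|B_0^\top e^{A_0Rt}p_i^R\|_1+O(1/R).
\end{align*}
For constant $y$, the function $\|B_0^\top e^{A_0Rt}y\|_1$ converges weakly-$*$ to $|y|_*$. By approximation with step functions, the same holds for continuous $y(t)$. Passing to the limit, first for a countable dense set of vectors $y$, we find for almost every $t$ that
\begin{align*}
y^\top g_i(t)\le h_i|y|_*\ \text{ for all }y,\qquad\bar p_i(t)^\top g_i(t)=h_i|\bar p_i(t)|_*.
\end{align*}
The function $s\mapsto h_i|\bar p_i(s)|_*-g_i(t)^\top\bar p_i(s)$ thus has a minimum at $s=t$. Consequently, for almost every $t$,
\begin{align*}
\frac d{dt}V(\bar p)=-\sum_{i,j}\xi_iL_{ij}g_i^\top g_j=-\frac12\sum_{i,j}\xi_ia_{ij}\|g_i-g_j\|^2.
\end{align*}
Moreover,
\begin{align*}
V(\bar p)=\sum_i\xi_i(g_i-g_1)^\top\bar p_i\le c\max_i\|g_i-g_1\|\,V(\bar p).
\end{align*}
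So $\max_i\|g_i-g_1\|\ge1/c$ whenever $V(\bar p)>0$. By strong connectivity, the derivative of $V(\bar p)$ is then at most $-c_6$. The constant $c_6>0$ depends only on $A_0$, $B_0$, the digraph and $\varrho$. The choice $t_\varrho=1/c_6$ gives $V(\bar p(t_\varrho))=0$, a contradiction. This proves the claim.

By the claim, $V(p(t))$ eventually falls below $R_*$, and each later excursion above $R_*$ lasts at most $R_*t_\varrho$. By \eqref{lossless} and the invariance of $|\cdot|_*$, the derivative of $V(p(t))$ is bounded by a uniform constant. Hence $p$ and $u$ are ultimately bounded, uniformly over all solutions and all levels in $[\varrho,1]$. Now \eqref{detect} gives (i).

(ii) Let the levels lie in $[1-\delta,1]$ with $\delta\le1/2$, and put $\sigma^0=\sat_1(u)$. Then $\|\sigma\|\le\|\sigma^0\|$ and $\|\sigma-\sigma^0\|\le\delta\|\sigma^0\|$. By the proof of (i) with $\varrho=1/2$, for large $t$ we have $\|u\|\le c$, and hence $\|u\|\le c\|\sigma^0\|$. Here $c$ depends neither on $\delta$ nor on the solution.

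Inequality \eqref{sum} was derived pointwise in time, from $u_i=Ez_i+e_i$ and $\sum_i\xi_iz_i=0$ alone. It therefore holds when $\sigma$ is replaced by $\sigma^0$, both in the $s_i$ and on the right side. For large $t$, this replacement changes $\sum_i\xi_is_i$ by at most $c\delta(\|\sigma^0\|^2+\|e\|^2)$. Once $c\delta\le c_2/2$, we obtain
\begin{align*}
\sum_i\xi_is_i\ge\frac{c_2}2\|\sigma\|^2-c\|e\|^2
\end{align*}
for all large $t$. Lemmas~\ref{lem:diss} and~\ref{lem:conv} then give global consensus.\hfill\qed

\end{document}
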